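\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\eq[1]{(\ref{eq:#1})}
\newcommand{\ti}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ko}{\mathcal{U}}
\newcommand{\ep}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcounter{remark}[section]
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\newenvironment{remark}{\par\medskip\noindent\refstepcounter{remark}{\bf Remark \theremark}\ }{\par\medskip}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\par\medskip}

\begin{document}

\title{Asymptotic Independence of Processes with Stationary Dependent Cycles}
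\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several processes are built from one stationary ergodic sequence of cycles, whose lengths are positive and have finite means. Call two of them locked if the difference of their cycle lengths is a coboundary. We prove that if no two are locked and each is mildly mixing on its own, then their time averages have product form, and so does their limiting distribution along a set of times of density one. Neither hypothesis can be dropped. If each process has the Kolmogorov property, the time averages converge almost surely. If the whole system has this property in each of the clocks, we characterize the observation times that give a product form limit whatever the contents of the cycles. No regeneration, mixing rate or higher moment is required, and the means may coincide. Applications concern parallel queues, status updating in a random environment and time changes of flows.
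\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 60G10, 37A30; Secondary 60K05, 60K25, 37A35.

\section{Introduction}
Jacobovic and Kella \cite{jk} discovered that regenerative processes can be asymptotically independent even though their $n$th cycles are arbitrarily dependent. Their proof rests on a multivariate renewal equation. It needs i.i.d. vectors of cycles, and it needs the cycle counters to drift apart at a linear rate. For a common observation time the latter means that the mean cycle lengths are distinct.

This paper shows that the phenomenon depends neither on regeneration nor on the means. We let the cycles form a stationary ergodic sequence, with positive lengths of finite mean. Two processes are {\em locked} if the lag between their $n$th cycle epochs is a stationary sequence, up to a random shift. This is an evident obstruction to independence, and under qualitative mixing assumptions it is the only one. Section~\ref{sec:main} contains three results of this kind.
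\begin{itemize}
\item If no two processes are locked and each is mildly mixing by itself, then product form holds for time averages, and in distribution outside a set of times of density zero (Theorem~\ref{thm:mild}). Mild mixing is exactly the property that makes a process decouple, in time average, from every process not locked to it (Proposition~\ref{prop:sharp}).
\item Without any mixing assumption, once the cycle counters separate, dependence can survive only through the zero entropy parts of the processes (Theorem~\ref{thm:pinsker}). For processes with the Kolmogorov (K) property, no two of them locked, the time averages therefore converge almost surely.
\item If the whole system has the K property in each of the clocks, then a necessary and sufficient condition tells which observation times give a product form limit for all contents of the cycles (Theorem~\ref{thm:iff}).
\end{itemize}

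In the language of ergodic theory we study special flows over a common base, started from a common point. With constant cycle lengths the subject reduces to multiple mixing and to multiple ergodic averages, as in Furstenberg \cite{f77} and Derrien and Lesigne \cite{dl96}, and our proofs adapt devices from both papers. With random lengths the flows do not commute in general, and without commutativity such averages may diverge \cite{a24}. Bergelson and Son \cite{bs22} obtained product form for a class of noncommuting interval maps with distinct entropies, a condition analogous to distinct means. Certain parabolic flows decouple because they are disjoint \cite{klu20}, but flows of positive entropy are never disjoint. For background on stationary cycles see \cite{bb03,t00}.

The following three models lie outside the scope of \cite{jk}. They are treated in Section~\ref{sec:models}.

\subsection{Parallel queues driven by one data stream}\label{sec:queues}
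In each of $m$ single server queues, customer $0$ arrives at time zero to an empty system. Customer $n$ of queue $i$ brings $\sigma^i_n$ units of work, and the next customer comes $T^i_n>0$ time units later. For each fixed $i$ the pairs $(T^i_n,\sigma^i_n)$, $n\in\mathbb Z$, are i.i.d., $T^i_0$ is nonarithmetic and $E\sigma^i_0<ET^i_0<\infty$. Jointly, the $m$ inputs are only stationary and ergodic. For instance, they may be computed from one stream of random numbers, read in different orders. The joint input then need not regenerate. Do the workloads have a product form limit?

\subsection{Status updating in a random environment}\label{sec:status}
Source $i$ generates update $0$ at time zero, and the time between its updates $n$ and $n+1$ is $T^i_n=F^i_n+\zeta_n$. Transmitting update $n$ takes $Y^i_n$ time units. The environment $\{(F^i_n,Y^i_n)_{1\le i\le m}|\,n\in\mathbb Z\}$ is any stationary ergodic sequence of nonnegative vectors with $EF^i_0<\infty$. It may be periodic or have long memory. The delays $\zeta_n$ are common to all sources and independent of the environment. They are i.i.d. and positive, with a density and a finite mean. As in \cite{jk} (see also \cite{yk12}), the system is up to date when the latest update of every source has been fully transmitted. We wish to find the limiting probability of this event.

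\subsection{A flow and its time change}\label{sec:flows}
Let $\psi$ be an ergodic flow on a standard probability space $(Z,\nu)$, let $\rho>0$ be integrable and put $C_t(z)=\int_0^t\rho(\psi_uz)du$. The time changed flow is defined by $\tilde\psi_{C_t(z)}z=\psi_tz$, and it preserves the probability $\tilde\nu$ proportional to $\rho\,\nu$. Two particles start from the same point and follow the same orbit, one according to $\psi$ and the other according to $\tilde\psi$. When do their positions become independent?

\section{The main results}\label{sec:main}
Let $\theta$ be an invertible, ergodic, measure preserving map of a standard probability space $(\Omega,\mathcal F,P)$. For a real function $c$ define $S_nc$, $n\in\mathbb Z$, by $S_0c=0$ and $S_{n+1}c-S_nc=c\circ\theta^n$. We call $c$ a {\em coboundary} if $c=g\circ\theta-g$ almost surely (a.s.) for some finite measurable $g$. For each $1\le i\le m$ we are given
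\begin{description}
\item{(i)} a cycle length $T^i>0$ with $\mu_i=ET^i<\infty$;
\item{(ii)} a measurable map $X^i$ from $\Omega_i=\{(\omega,s)|\,0\le s<T^i(\omega)\}$ to a separable metric space, right continuous in $s$.
\end{description}
Put $S^i_n=S_nT^i$, $N^i(t)=\max\{n|\,S^i_n\le t\}$ and
\[
Z_i(t)=\left(\theta^{N^i(t)}\omega,\ t-S^i_{N^i(t)}\right),\qquad X_i(t)=X^i(Z_i(t))\,.
\]
Shifting the cycle index shifts each process by its own amount of time:
\begin{equation}\label{eq:shift}
Z_i(t)\circ\theta^n=Z_i(t+S^i_n)\,.
\end{equation}

\begin{definition}
Processes $i\ne j$ are locked if $T^i-T^j$ is a coboundary.
\end{definition}
Locked processes have equal means. If the vectors of cycle lengths are i.i.d., then locking means that $T^i=T^j$ a.s.

The special flow $\phi^i_t(\omega,s)=Z_i(s+t)(\omega)$ on $\Omega_i$ preserves the probability $P_i(d\omega\,ds)=\mu_i^{-1}P(d\omega)ds$ and is ergodic. We write $E_i$ for expectation under $P_i$. The process $X^i\circ\phi^i_t$, $t\in\mathbb R$, is the stationary version of $X_i$. Let $\XX_i$ be the $\sigma$-field that it generates and let $\pi_i$ be its marginal law, so that
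\[
\int f\,d\pi_i=\frac1{\mu_i}E\int_0^{T^i}f(X^i(\omega,s))ds\,.
\]
All $\sigma$-fields are taken modulo null sets. The {\em Pinsker $\sigma$-field} $\Pi(R)$ of a measure preserving map $R$ is its largest factor of zero entropy. For a flow, $\Pi(\phi^i_\ep)$ is the same for all $\ep>0$, and we denote it by $\Pi_i$. We say that $X_i$ is
\begin{itemize}
\item {\em mildly mixing} \cite{fw78} if no nonconstant $f\in L^2(\XX_i)$ satisfies $f\circ\phi^i_{q_k}\to f$ in $L^2$ along a sequence $q_k\to\infty$;
\item {\em mixing} if $f\circ\phi^i_t\to E_if$ weakly as $t\to\infty$, for every $f\in L^2(\XX_i)$;
\item {\em K} if $\XX_i\cap\Pi_i$ is trivial.
\end{itemize}
K implies mixing, which implies mild mixing. These properties concern only the law of the stationary version of $X_i$. We attribute them to the flow $\phi^i$ when they hold with the full $\sigma$-field of $\Omega_i$ in place of $\XX_i$. In all statements about time averages, $\XX_i$ may be any $\phi^i$-invariant $\sigma$-field.

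Two elementary facts connect $P$ with $P_i$.
\begin{description}
\item{(P1)} For $f\in L^1(P_i)$, $\tau^{-1}\int_0^\tau f(Z_i(t))dt\to E_if$ a.s.
\item{(P2)} Let $U$ be independent of $\omega$ and have a density. Then the law of $Z_i(U)$ is absolutely continuous with respect to $P_i$. Since $Z_i(t+U)=\phi^i_tZ_i(U)$, it follows that
\[
\sup_tP(Z_i(t+U)\in B)\to0\quad\text{as }P_i(B)\to0\,.
\]
Hence $\{V(Z_i(t+U))\}_t$ is tight for every finite measurable $V$. If $X_i$ is mixing, then also $Ef(Z_i(t+U))\to E_if$ for bounded $\XX_i$-measurable $f$.
\end{description}
For bounded $f$ on $\Omega_i$ put $f^\ep=\ep^{-1}\int_0^\ep f\circ\phi^i_u\,du$. This function is uniformly Lipschitz along orbits, is $\XX_i$-measurable if $f$ is, and tends to $f$ in $L^2(P_i)$ as $\ep\to0$.

The first lemma is essentially known. Part (a) goes back to Schmidt \cite{s77}, and the idea of (b) comes from the theory of Rokhlin cocycles \cite{ll01}.

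\begin{lemma}\label{lem:cocycle}
Suppose that $c$ is not a coboundary.
\begin{description}
\item{(a)} For every integrable $V\ge0$ and finite measurable $b$,
\[
\frac1N\sum_{n=0}^{N-1}V\circ\theta^n\,1_{\{|S_nc|\le b\circ\theta^n\}}\to0\quad\text{a.s.}
\]
In particular $\{S_nc\}$ is not tight.
\item{(b)} If $X_i$ is mildly mixing, $f\in L^2(\XX_i)$, $E_if=0$ and $r(u)=E_i(f\cdot f\circ\phi^i_u)$, then $N^{-1}\sum_{n=0}^{N-1}E|r(S_nc)|\to0$.
\end{description}
\end{lemma}

\begin{proof}
(a) The map $(\omega,y)\mapsto(\theta\omega,y+c(\omega))$ preserves $P\times dy$. By Birkhoff's theorem for $\sigma$-finite measures, the averages of $1_{\{|y|\le k+1\}}$ converge a.e. to an invariant integrable function $p(\omega,y)$. The mass $\int p(\omega,y)dy$ is $\theta$-invariant, hence constant. If it were positive, the smallest median $g(\omega)$ of $p(\omega,y)dy$ would satisfy $g\circ\theta=g+c$. So $p=0$, and the set $\{n\ge0|\,|S_nc|\le k\}$ a.s. has density zero. The $n$th summand in (a) is at most
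\[
k1_{\{|S_nc|\le k\}}+\left(V1_{\{\max(V,b)>k\}}\right)\circ\theta^n\,.
\]
Apply the ergodic theorem and let $k\to\infty$.

(b) Let $\ko_u$ be composition with $\phi^i_u$, acting on the centered functions in $L^2(\XX_i)$, and let $\mathcal H$ be the space of Hilbert--Schmidt operators on these functions. On $L^2(P;\mathcal H)$ consider the isometry
\[
(\mathcal V\Phi)(\omega)=\ko_{c(\omega)}\Phi(\theta\omega)\ko_{-c(\omega)}\,.
\]
For the constant function $F=\langle\cdot,f\rangle f$ we have $\langle\mathcal V^nF,F\rangle=Er(S_nc)^2$. By the mean ergodic theorem it suffices to show that $\mathcal V$ has no nonzero fixed point.

Suppose that $\Phi$ is one, and take $\Phi_0\ne0$ in the support of its law. Almost every $\omega$ in the set $\{\|\Phi-\Phi_0\|<1/k\}$ returns to this set at a positive density of times $n$. By (a), for one of these times $b_k=S_nc(\omega)$ satisfies $|b_k|>k$. Since $\Phi(\omega)=\ko_{b_k}\Phi(\theta^n\omega)\ko_{-b_k}$, we get
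\[
\|\Phi_0\ko_{-b_k}-\ko_{-b_k}\Phi_0\|<2/k\,.
\]
Choose $w$ with $h=\Phi_0w\ne0$. As $\Phi_0$ is compact, $\{\ko_{-b_k}h\}$ has a Cauchy subsequence. Suitable differences $|b_k-b_{k'}|$ then form a sequence $q_l\to\infty$ with $\ko_{q_l}h\to h$, contrary to mild mixing.
\end{proof}

\begin{theorem}\label{thm:mild}
Assume that no two processes are locked, and let $f_i$ be bounded and $\XX_i$-measurable for each $i$.
\begin{description}
\item{(a)} If all the $X_i$, with at most one exception, are mildly mixing, then in $L^2(P)$, as $\tau\to\infty$,
\begin{equation}\label{eq:avg}
\frac1\tau\int_0^\tau\prod_{i=1}^mf_i(Z_i(t))\,dt\ \to\ \prod_{i=1}^mE_if_i\,.
\end{equation}
\item{(b)} If all the $X_i$ are mildly mixing, then there is a set $D\subset[0,\infty)$ of density one such that $(X_1(t),\ldots,X_m(t))$ converges in distribution to $\pi_1\times\cdots\times\pi_m$ as $t\to\infty$ in $D$.
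\end{description}
\end{theorem}

\begin{proof}
By (P1) and approximation by $f_i^\ep$, we may assume that $|f_i|\le1$ and that $f_i$ is uniformly Lipschitz along orbits. Let $r_i(u)=E_i(f_i\cdot f_i\circ\phi^i_u)$. If (a) is known for the processes in an index set $I$, then
\begin{equation}\label{eq:random}
\frac1\tau\int_0^\tau\prod_{i\in I}f_i(Z_i(t+a_i))f_i(Z_i(t+b_i))\,dt\ \to\ \prod_{i\in I}r_i(a_i-b_i)
\end{equation}
in probability, for all constants $a_i,b_i$. Both sides are Lipschitz in these constants, uniformly in $\omega$ and $\tau$. So the convergence is uniform on compact sets, in probability, and \eq{random} also holds when $a_i,b_i$ are random variables.

(a) We use induction on $m$, the case $m=1$ being (P1). Number the processes so that $X_2,\ldots,X_m$ are mildly mixing. The induction hypothesis covers constant $f_2$, so we may assume that $E_2f_2=0$. Denote the left side of \eq{avg} by $I_\tau$ and put
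\[
W_n(t)=\prod_{i=2}^mf_i\left(Z_i(t+S^i_n-S^1_n)\right).
\]
By \eq{shift} and a change of variable,
\[
\left|I_\tau\circ\theta^n-\frac1\tau\int_0^\tau f_1(Z_1(t))W_n(t)dt\right|\le\frac{2S^1_n}\tau\,.
\]
The factor $f_1(Z_1(t))$ does not depend on $n$. Multiply the $n$th integral by its sign, average over $0\le n<N$ and apply the Cauchy--Schwarz inequality in $t$. This gives
\[
\frac1N\sum_{n=0}^{N-1}|I_\tau\circ\theta^n|\le\left(\frac1{N^2}\sum_{n,l=0}^{N-1}\left|\frac1\tau\int_0^\tau W_n(t)W_l(t)dt\right|\right)^{1/2}+\frac{2S^1_N}\tau\,.
\]
The left side has mean $E|I_\tau|$. Let $c=T^2-T^1$. By \eq{random} for $I=\{2,\ldots,m\}$, the bound $|r_i|\le1$ and stationarity,
\[
\limsup_{\tau\to\infty}\,(E|I_\tau|)^2\le\frac1{N^2}\sum_{n,l=0}^{N-1}E|r_2(S_nc-S_lc)|\le\frac2N\sum_{n=0}^{N-1}E|r_2(S_nc)|\,.
\]
By Lemma~\ref{lem:cocycle}(b) this vanishes as $N\to\infty$. Since $I_\tau$ is bounded, (a) follows.

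(b) Let $e(t)=E\prod_if_i(Z_i(t))$, and suppose first that $E_jf_j=0$ for some $j$. By \eq{shift},
\[
e(t)^2\le E\left(\frac1N\sum_{n=0}^{N-1}\prod_{i=1}^mf_i(Z_i(t+S^i_n))\right)^2.
\]
So \eq{random} for $I=\{1,\ldots,m\}$ yields
\[
\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau e(t)^2dt\le\frac2N\sum_{n=0}^{N-1}E|r_j(S^j_n)|\,.
\]
This vanishes as $N\to\infty$, because $T^j$ is not a coboundary. By multilinearity, $\tau^{-1}\int_0^\tau|e(t)-\prod_iE_if_i|dt\to0$ in general. On a product of separable metric spaces, countably many products of bounded continuous functions determine weak convergence. The usual diagonal argument now gives $D$.
\end{proof}

Both hypotheses are needed. Combined with Theorem~\ref{thm:mild}(a), part (b) below says that $X_1$ satisfies \eq{avg} with every partner not locked to it if and only if $X_1$ is mildly mixing.

\begin{proposition}\label{prop:sharp}
(a) Suppose that $P$ is nonatomic and that $i,j$ are locked. For every $d<\infty$ one can choose bounded real $X^i,X^j$ so that $\pi_j$ has variance greater than $1/4$, while $E(X_i(t_i)-X_j(t_j))^2<1/10$ whenever $|t_i-t_j|\le d$.

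(b) Suppose that $X_1$ is not mildly mixing. Then, on an ergodic extension of $\theta$, there is a second process, not locked to the first, such that \eq{avg} with $m=2$ fails for some $f_1,f_2$.
\end{proposition}

\begin{proof}
(a) Write $T^i-T^j=g\circ\theta-g$ and take $\eta>0$ with $E\min(4,\eta^2(d+|g|)^2)<1/10$. For an event $B$ of positive probability define
\[
X_j(t)=\cos\left(\eta\,{\rm dist}\left(t,\{S^j_n|\,\theta^n\omega\in B\}\right)\right),\qquad X_i(t)=X_j(t+g)\,.
\]
These satisfy $X_j(t)\circ\theta=X_j(t+T^j)$ and $X_i(t)\circ\theta=X_i(t+T^i)$, so they come from maps as in (ii). The bound on the difference holds because $X_j$ is $\eta$-Lipschitz. Between successive marked epochs, the integrals of $X_j$ and of $X_j^2-1/2$ are at most $2/\eta$ in absolute value. The marked epochs have rate $P(B)/\mu_j$. So by (P1) the variance of $\pi_j$ tends to $1/2$ as $P(B)\to0$.

(b) Take a function that violates mild mixing. By truncating it, smoothing it along orbits and normalizing, we get another such function $f$ which is bounded, uniformly Lipschitz along orbits and of variance one. Given $0<\eta<1/2$, choose successively for $k\ge1$:
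\begin{itemize}
\item numbers $0<q_k\to\infty$ with $\sum_k\|f\circ\phi^1_{q_k}-f\|_2<\eta$;
\item smooth $g_k:\mathbb R/\mathbb Z\to[0,q_k]$ with $g_k(x+1/2)=q_k-g_k(x)$, taking only the values $0$ and $q_k$ outside a set of measure $\eta2^{-k}$;
\item numbers $\beta_k>0$ with $\sum_k\beta_k\|g_k'\|_\infty\le1/2$, no nontrivial finite integer combination of which lies in the countable group of eigenfrequencies of $\phi^1$.
\end{itemize}
Let $x$ be uniform on $(\mathbb R/\mathbb Z)^{\mathbb N}$ and independent of $\omega$. The product of $\phi^1$ with the flow $x\mapsto x+s\beta$ is ergodic, hence so is its base map $\theta'(\omega,x)=(\theta\omega,x+T^1(\omega)\beta)$. Put
\begin{equation}\label{eq:ax}
a_x(s)=s+\sum_k\left(g_k(x_k+\beta_ks)-g_k(x_k)\right),
\end{equation}
so that $1/2\le a_x'\le3/2$. Let $T^2=a_x(T^1)$. Then $S^2_n=a_x(S^1_n)$, and $X_2(a_x(s))=f(Z_1(s))$ defines a process with these cycle lengths.

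If $T^2-T^1=g\circ\theta'-g$, then $a_x(s)-s$ differs from $g\circ(\theta')^{N^1(s)}-g$ by at most $s-S^1_{N^1(s)}$. Since $a_x$ is Lipschitz, (P2) would make $\{a_x(s)-s\}_s$ tight. However, at $s=1/(2\beta_k)$ the $k$th term in \eq{ax} takes each of the values $\pm q_k$ with probability at least $1/4$, independently of the other terms. Thus $P(|a_x(s)-s|\ge q_k)\ge1/4$, and the processes are not locked.

For fixed $s$, with probability at least $1-2\eta$ the lag $b=a_x(s)-s$ is a finite sum of terms $\pm q_k$ with distinct $k$. In that case $\|f\circ\phi^1_b-f\|_2<\eta$. Also, for $U$ uniform on $[0,\ep]$,
\[
|f(Z_1(s+b))-f(Z_1(s))|\le|f\circ\phi^1_b-f|(Z_1(s+U))+O(\ep)\,.
\]
As $b$ is independent of $\omega$, (P2) lets us choose first $\ep$ and then $\eta$ so that the left side has second moment below $1/10$ for all $s$. The substitution $t=a_x(s)$ gives
\[
E\,\frac1\tau\int_0^\tau\left(f(Z_1(t))-X_2(t)\right)^2dt\le\frac3{10}\,.
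\]
Under \eq{avg} the limit would be at least the variance of $f$, which is one.
\end{proof}

We turn to almost sure convergence and to convergence along all times. We use the following standard facts \cite{r67,g03} about an invertible measure preserving map $R$ of a standard probability space. They do not require ergodicity.
\begin{description}
\item{(E1)} If $\xi$ is countably valued and has finite Shannon entropy, then $\bigcap_n\sigma(\xi\circ R^k|\,k\le-n)\subset\Pi(R)$.
\item{(E2)} A finitely valued $\Pi(R)$-measurable $\xi$ is a.s. a function of $\xi\circ R^{-1},\xi\circ R^{-2},\ldots$
\item{(E3)} If $\mathcal Y$ is an invariant $\sigma$-field and $f\in L^2(\mathcal Y)$, then $E(f|\Pi(R))=E(f|\mathcal Y\cap\Pi(R))$.
\item{(E4)} If $\mathcal Y$ is generated by a monotone sequence of $\sigma$-fields $R^n\mathcal A$, $n\in\mathbb Z$, with trivial intersection, then $\mathcal Y\cap\Pi(R)$ is trivial.
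\end{description}
By (E4), $X_i$ is K whenever its stationary version has a trivial tail.

For $\ti=(t_1,\ldots,t_m)$ and $h>0$, let $O_{ij}(\ti,h)$ be the event that the index intervals $[N^i(t_i-h),N^i(t_i+h)]$ and $[N^j(t_j-h),N^j(t_j+h)]$ intersect. Put $O=\bigcup_{i\ne j}O_{ij}$ and $\one=(1,\ldots,1)$.

\begin{definition}
Deterministic times $\vv(t)=(v_1(t),\ldots,v_m(t))$ are separating if, as $t\to\infty$, every $v_i(t)\to\infty$ and $P(O(\vv(t),h))\to0$ for every $h$.
\end{definition}

\begin{theorem}\label{thm:pinsker}
Let $f_i$ be bounded measurable functions on $\Omega_i$, let $\hat f_i=E_i(f_i|\Pi_i)$ and put
\[
\Delta(\ti)=\prod_{i=1}^mf_i(Z_i(t_i))-\prod_{i=1}^m\hat f_i(Z_i(t_i))\,.
\]
\begin{description}
\item{(a)} If $\vv$ is separating, then $\int_{[0,a]^m}E\Delta(\vv(t)+\mathbf u)d\mathbf u\to0$ for every $a>0$.
\item{(b)} If no two processes are locked, then $\tau^{-1}\int_0^\tau\Delta(t\one)dt\to0$ a.s.
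\end{description}
\end{theorem}

The idea, as in \cite{dl96}, is to condition the most advanced process on its remote past, which should contain the other observations. Here the identity of that process is random. Moreover, past cycle lengths are real numbers and may encode the entire future, so we cannot condition on them. We sample each process on its own randomly shifted grid instead. The resulting record keeps all the clocks exactly, and finite means suffice to give it finite entropy. Integrability plays a similar role in \cite{a16}.

\medskip
\begin{proof}
Expanding $f_i=\hat f_i+(f_i-\hat f_i)$ and renaming the functions, it suffices to prove both limits with $\Delta$ replaced by $G(\ti)=\prod_if_i(Z_i(t_i))$. Here $|f_i|\le1$, $\hat f_j=0$ for $j$ in a nonempty set $J$, and $f_i$ is $\Pi_i$-measurable for $i\notin J$.

{\em Step 1: the leading process.} Fix $\ep,\eta>0$ and let $A=\{\min_iT^i\ge\ep\}$. Let $\UU=(U_1,\ldots,U_m)$ be uniform on $[0,\ep)^m$ and independent of $\omega$. Round $f_i$ toward zero to a multiple of $\eta$, call the result $\tilde f_i$, and put
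\[
\tilde G(\kk)=\prod_{i=1}^m\tilde f_i(Z_i(U_i+\ep k_i))\,.
\]
Then $|\tilde G(\kk)-G(\UU+\ep\kk)|\le m\eta$. For integers $k_1,\ldots,k_m\ge L\ge1$ and $j\in J$ let
\[
\Lambda_j(\kk)=\left\{N^i(U_i+\ep k_i)<N^j(U_j+\ep(k_j-L))\ \text{ for all }i\in J\setminus\{j\}\right\}.
\]
These events are disjoint. Outside $O(\ep\kk,(L+1)\ep)$ one of them occurs, namely the one whose index interval is rightmost. We claim that for each $j\in J$
\begin{align}
&\limsup_{L\to\infty}\ \sup_{\kk\ge L\one}\left|E1_A1_{\Lambda_j(\kk)}\tilde G(\kk)\right|\le\eta\mu_j/\ep\,,\label{eq:claim1}\\
&\limsup_{L\to\infty}\ \limsup_{n\to\infty}\left|\frac1n\sum_{k=L}^n1_{\Lambda_j(k\one)}\tilde G(k\one)\right|\le\eta\quad\text{a.s. on }A\,.\label{eq:claim2}
\end{align}

{\em Step 2: a record of finite entropy.} Fix $j\in J$. Let $Q$ be the product of $P_j$ and the uniform law on $[0,\ep)^{m-1}$, with points written $(\omega,s,(u_i)_{i\ne j})$. Put $n_k=N^j(s+\ep k)$, so that $n_0=0$, and let
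\[
R(\omega,s,u)=\left(\phi^j_\ep(\omega,s),\ \left((u_i-S^i_{n_1})\bmod\ep\right)_{i\ne j}\right).
\]
This is an extension of $\phi^j_\ep$ by rotations, so it is invertible and preserves $Q$. For $i\ne j$ let $w^i_k$ be the word, possibly empty, that lists the values $\tilde f_i(Z_i(t))$ at the successive points
\[
t\in(u_i+\ep\mathbb Z)\cap\left[S^i_{n_{k-1}},S^i_{n_k}\right).
\]
By \eq{shift}, $w^i_k=w^i_0\circ R^k$. The total length of $w^i_1,\ldots,w^i_k$ is at most $S^i_{n_k}/\ep+1$, which is a.s. asymptotic to $k\mu_i/\mu_j$. By the ergodic theorem the length of $w^i_0$ has a finite mean. A word over a finite alphabet whose length has a finite mean has finite entropy. Therefore, with $B=\{s<\ep,\ \omega\in A\}$, the variable
\[
\xi=\left(1_B,\ \tilde f_j(\omega,s),\ (w^i_0)_{i\ne j}\right)
\]
has finite entropy.

Let $\GG_k=\sigma(\xi\circ R^l|\,l\le k)$ and $Y_L=E_Q(\tilde f_j|\GG_{-L})$. By reverse martingale convergence $Y_L\to Y_\infty$ a.s. By (E3), $E_Q(\tilde f_j|\Pi(R))=E_j(\tilde f_j|\Pi_j)$, which is bounded by $\eta$ in absolute value. So (E1) gives $|Y_\infty|\le\eta$.

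{\em Step 3: proof of the claim.} Identify $s$ with $U_j$ and $u_i$ with $U_i$. The law of $(\omega,\UU)$ restricted to $A$ is then $\mu_j/\ep$ times $Q$ restricted to $B$. For $\kk\ge L\one$ the variable
\[
H_\kk=1_B1_{\Lambda_j(\kk)}\prod_{i\ne j}\tilde f_i(Z_i(u_i+\ep k_i))
\]
is $\GG_{k_j-L}$-measurable. To see this, note first that $B\in\GG_0$. For $i\in J\setminus\{j\}$, the concatenation of $w^i_1,\ldots,w^i_{k_j-L}$ lists the values at $u_i,u_i+\ep,\ldots$ The $i$th condition in $\Lambda_j(\kk)$ says that it has at least $k_i+1$ letters, and then the $i$th factor is letter number $k_i+1$. For $i\notin J$, the words $w^i_l$ with $l\le0$ give the values at $u_i-\ep,u_i-2\ep,\ldots$ By (E2) these a.s. determine all later values, since the law of $Z_i(u_i)$ under $Q$ is absolutely continuous with respect to $P_i$.

Consequently
\[
\left|E_Q\left(H_\kk\,\tilde f_j\circ R^{k_j}\right)\right|=\left|E_Q\left(H_\kk\,Y_L\circ R^{k_j}\right)\right|\le E_Q|Y_L|\,,
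\]
which proves \eq{claim1}. Next, $H_{k\one}\cdot(\tilde f_j-Y_L)\circ R^k$ is $\GG_k$-measurable and has conditional mean zero given $\GG_{k-L}$. Along each residue class modulo $L$ these variables are bounded martingale differences, so their averages vanish a.s. The inner $\limsup$ in \eq{claim2} is thus at most
\[
\lim_{n\to\infty}\frac1n\sum_{k=1}^n|Y_L|\circ R^k=E_Q(|Y_L|\,|\,\mathcal I)\,,
\]
where $\mathcal I$ is the $\sigma$-field of $R$-invariant sets. Conditional dominated convergence gives \eq{claim2}.

{\em Step 4: proof of (a).} Consider the grid cubes $\ep\kk+[0,\ep)^m$ contained in $\vv(t)+[0,a]^m$. For each of them and all large $t$,
\begin{align*}
|EG(\UU+\ep\kk)|\le{}&P(A^c)+m\eta+P\left(O(\vv(t),a+(L+1)\ep)\right)\\
&+\sum_{j\in J}\left|E1_A1_{\Lambda_j(\kk)}\tilde G(\kk)\right|.
\end{align*}
These cubes fill the large cube up to a volume $O(\ep)$. Let $t\to\infty$, then $L\to\infty$ and then $\eta\to0$. By \eq{claim1},
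\[
\limsup_{t\to\infty}\left|\int_{[0,a]^m}EG(\vv(t)+\mathbf u)d\mathbf u\right|\le a^mP(A^c)+O(\ep)\,,
\]
and the right side vanishes as $\ep\to0$.

{\em Step 5: proof of (b).} If an index $n$ lies in both intervals that define $O_{ij}(t\one,h)$, then
\[
|S^i_n-S^j_n|\le2h+(T^i+T^j)\circ\theta^n\quad\text{and}\quad S^i_n-h\le t<S^i_{n+1}+h\,.
\]
Apply Lemma~\ref{lem:cocycle}(a) with $c=T^i-T^j$, $V=T^i+2h$ and $b=2h+T^i+T^j$, and recall that $N^i(\tau)=O(\tau)$. It follows that a.s., for every $h$, the set of $t$ for which $O(t\one,h)$ occurs has density zero. Enlarging $h$ by $\ep$, the same holds for the set of integers $k$ for which $O(\ep k\one,h)$ occurs.

Since $\eta$ is arbitrary, \eq{claim2} now gives $n^{-1}\sum_{k<n}G(\UU+\ep k\one)\to0$ a.s. on $A$. Integrating over $\UU$,
\[
\frac1n\sum_{k=0}^{n-1}\prod_{i=1}^mf_i^\ep(Z_i(\ep k))\to0\quad\text{a.s. on }A\,.
\]
For $\ep k\le t<\ep(k+1)$ we have $|f_i(Z_i(t))-f^\ep_i(Z_i(\ep k))|\le d^\ep_i(Z_i(t))$, where $d^\ep_i=\ep^{-1}\int_{-\ep}^\ep|f_i\circ\phi^i_u-f_i|du$. So by (P1),
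\[
\limsup_{\tau\to\infty}\left|\frac1\tau\int_0^\tau G(t\one)dt\right|\le\sum_{i=1}^mE_id^\ep_i\quad\text{a.s. on }A\,.
\]
As $\ep$ decreases to zero along a sequence, the right side vanishes and $A$ increases to $\Omega$.
\end{proof}

\begin{corollary}\label{cor:K}
(a) If every $X_i$ is K and $\vv$ is separating, then
\begin{equation}\label{eq:weak}
\left(X_1(v_1(t)),\ldots,X_m(v_m(t))\right)\to\pi_1\times\cdots\times\pi_m\quad\text{in distribution.}
\end{equation}
Times $v_i(t)\to\infty$ are separating, in particular, if the ratio of $v_i(t)/\mu_i$ to $v_j(t)/\mu_j$ eventually stays bounded away from one for all $i\ne j$.

(b) If no two processes are locked and all the $X_i$, with at most one exception, are K, then \eq{avg} holds a.s.
\end{corollary}

\begin{proof}
If $X_i$ is K and $f_i$ is $\XX_i$-measurable, then $\hat f_i=E_if_i$ by (E3). So (b) follows from Theorem~\ref{thm:pinsker}(b) and (P1).

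For (a), let $f_i$ be a bounded continuous function of $X^i$, and let $o^a_i$ be the supremum of $|f_i\circ\phi^i_u-f_i|$ over rational $|u|\le2a$. A right continuous function has countably many discontinuities, so stationarity gives $E_io^a_i\to0$ as $a\to0$. For $0\le u\le a$,
\[
|f_i(Z_i(v))-f_i(Z_i(v+u))|\le o^a_i(Z_i(v+u))\,.
\]
By Theorem~\ref{thm:pinsker}(a) and the last part of (P2),
\[
\limsup_{t\to\infty}\left|E\prod_{i=1}^mf_i(Z_i(v_i(t)))-\prod_{i=1}^mE_if_i\right|\le\sum_{i=1}^mE_io^a_i\,.
\]
Letting $a\to0$ proves \eq{weak}. The sufficient condition for separation follows from $N^i(t)/t\to1/\mu_i$ a.s.
\end{proof}

The next lemma is classical in substance; see Totoki \cite{t70}.

\begin{lemma}\label{lem:iid}
Let $\zeta_n=\zeta\circ\theta^n$ be i.i.d. Suppose that $T^i$ is a function of $\zeta_0$ with a nonarithmetic distribution, and that $X^i$ is a function of $s$ and $(\zeta_n)_{n\in\mathbb Z}$. Then $X_i$ is K.
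\end{lemma}

\begin{proof}
The $\sigma$-fields $\mathcal A_t=(\phi^i_t)^{-1}\sigma(s,\zeta_0,\zeta_{-1},\ldots)$ increase to $\mathcal Y=\sigma(s,(\zeta_n)_{n\in\mathbb Z})$. Let $f$ be a bounded function of $s,\zeta_{-r},\ldots,\zeta_r$, continuous in $s$. The function $z(t)=Ef(Z_i(t))1_{\{N^i(t)=r\}}$ is a.e. continuous and is dominated by $\|f\|_\infty P(S^i_{r+1}>t)$ on $[0,\infty)$. So it is directly Riemann integrable, and its integral is $\mu_iE_if$. The key renewal theorem \cite{a03}, applied from the end of the current cycle, gives $E_i(f\circ\phi^i_t|\mathcal A_0)\to E_if$ a.s. Hence $E_i(f|\mathcal A_{-t})\to E_if$ in $L^1$. Such $f$ are dense in $L^1(\mathcal Y)$, so $\bigcap_t\mathcal A_t$ is trivial and (E4) applies.
\end{proof}

For positive cycle lengths and separable state spaces, Corollary~\ref{cor:K}(a) therefore contains the theorem of \cite{jk}. It also shows that this theorem remains true when each process is regenerative by itself and the cycles are merely jointly stationary and ergodic.

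To decide which times are separating we need a dichotomy for partial sums of the type found by Bradley \cite{b94} and by Aaronson and Weiss \cite{aw00}.

\begin{lemma}\label{lem:diss}
Let $\psi$ be a mixing flow on a standard probability space $(Z,\nu)$. Let $C_t$ be real measurable functions with $C_{t+u}=C_t+C_u\circ\psi_t$ and $C_n/n\to\kappa\in\mathbb R$ a.s. If $\{C_n-\kappa n|\,n\ge1\}$ is not tight, then $\sup_y\nu(|C_t-y|\le b)\to0$ as $t\to\infty$, for every $b$.
\end{lemma}

\begin{proof}
The functions $D_n(z,z')=C_n(z')-C_n(z)$ are the partial sums of $D_1$ under the ergodic map $\psi_1\times\psi_1$. Suppose that they are tight. By the symmetrization inequality $\{C_n-m_n\}$ is tight, where $m_n$ is a median of $C_n$. The identity $C_{n+l}=C_n+C_l\circ\psi_n$ then makes $m_{n+l}-m_n-m_l$ bounded. By subadditivity $m_n-\kappa n$ is bounded, which contradicts the hypothesis. So $D_1$ is not a coboundary.

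Let $B=\{|C_t-y|\le b\}$. If $z$ and $\psi_nz$ both lie in $B$, then
\[
|D_n(z,\psi_tz)|=|C_t(\psi_nz)-C_t(z)|\le2b\,.
\]
Hence
\[
\nu(B)^2\le\int\left(\frac1N\sum_{n=0}^{N-1}1_B\circ\psi_n\right)^2d\nu\le\frac2N\sum_{n=0}^{N-1}\nu\left(|D_n(z,\psi_tz)|\le2b\right).
\]
The right side does not depend on $y$. By mixing, $(C_n,C_n\circ\psi_t)$ converges in distribution to an independent pair. So the $\limsup$ of the right side as $t\to\infty$ is at most $2N^{-1}\sum_{n<N}(\nu\times\nu)(|D_n|\le2b)$. By Lemma~\ref{lem:cocycle}(a) this vanishes as $N\to\infty$.
\end{proof}

\begin{theorem}\label{thm:iff}
Assume that the flows $\phi^1,\ldots,\phi^m$ are K and that every $v_i(t)\to\infty$. Then \eq{weak} holds for every choice of $X^1,\ldots,X^m$ if and only if
\begin{equation}\label{eq:cond}
\left|\frac{v_i(t)}{\mu_i}-\frac{v_j(t)}{\mu_j}\right|\to\infty\quad\text{whenever $i\ne j$ and }\ \frac{T^i}{\mu_i}-\frac{T^j}{\mu_j}\ \text{ is a coboundary.}
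\end{equation}
Condition \eq{cond} also implies \eq{weak} when the flows are only mixing and the given processes $X_i$ are K.
\end{theorem}

\begin{proof}
Rescale each clock so that $\mu_i=1$. The pairs in \eq{cond} are then the locked pairs. Since the flows are mixing, $P$ is nonatomic. Necessity follows from Proposition~\ref{prop:sharp}(a), because independent variables $Y,Y'$ satisfy $E(Y-Y')^2\ge{\rm Var}\,Y$.

For sufficiency, by Corollary~\ref{cor:K}(a) we must show that $\vv$ is separating. Fix $i\ne j$ and $h\ge1$, let $U$ be uniform on $[0,1]$ and independent of $\omega$, and put
\[
\Gamma(t)=S^j_{N^i(v_i(t)+U)}-v_j(t)\,,\qquad V(\omega,s)=S^j_{N^i(s+2h)+1}-S^j_{N^i(s-2h)}\,.
\]
On $O_{ij}(\vv(t),h)$ there is an index $n$ between $N^i(v_i(t)-h)$ and $N^i(v_i(t)+h)$ for which $[S^j_n,S^j_{n+1}]$ comes within $h$ of $v_j(t)$. So on this event
\[
|\Gamma(t)|\le h+V(Z_i(v_i(t)+U))\,.
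\]
The right side is tight by (P2). It thus suffices to prove that $|\Gamma(t)|\to\infty$ in probability.

Suppose first that $T^i-T^j=g\circ\theta-g$. With $l=N^i(v_i(t)+U)$,
\[
\Gamma(t)=v_i(t)-v_j(t)+U+g-\left[(v_i(t)+U-S^i_l)+g\circ\theta^l\right].
\]
The bracket is a fixed function of $Z_i(v_i(t)+U)$, hence tight, and \eq{cond} gives the result.

Now suppose that $c=T^j-T^i$ is not a coboundary. The functions $C_t(\omega,s)=S^j_{N^i(s+t)}$ on $\Omega_i$ satisfy $C_{t+u}=C_t+C_u\circ\phi^i_t$ and $C_n/n\to1$. With $l_n=N^i(s+n)$,
\[
S_{l_n}c=(C_n-n)-s+(s+n-S^i_{l_n})\,,
\]
and the last term is stationary under $P_i$. Each value $l$ equals $l_n$ for at most $T^i\circ\theta^l+1$ integers $n$. So by Lemma~\ref{lem:cocycle}(a) the set $\{n|\,|S_{l_n}c|\le b\}$ a.s. has density zero, for every $b$. Therefore $\{C_n-n\}$ is not tight and Lemma~\ref{lem:diss} applies. Finally,
\[
\Gamma(t)=S^j_{N^i(U)}+C_{v_i(t)}(Z_i(U))-v_j(t)\,,
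\]
so $|\Gamma(t)|\to\infty$ in probability by the absolute continuity in (P2).
\end{proof}

Taking $v_i(t)=t$ gives the following.

\begin{corollary}\label{cor:same}
If the flows $\phi^i$ are K, then $X_1(t),\ldots,X_m(t)$ are asymptotically independent for every choice of $X^1,\ldots,X^m$ if and only if no two processes are locked.
\end{corollary}

\begin{remark}\label{rem:exception}
The assumption on the whole flows cannot simply be omitted, and neither can the set $D$ in Theorem~\ref{thm:mild}(b). Let $\theta$ be the unit shift of the increments of a two-sided Brownian motion $W$, and let $T^1=1$. Take $a_x$ as in \eq{ax}, with $q_k=k$ and $\eta=1/4$, and let $T^2=a_x(1)$. As shown there, the two processes are not locked. After choosing $\beta_1,\ldots,\beta_k$, pick an almost period $s_k>k$ at which the first $k$ terms of \eq{ax} have total size below $1/k$. Make the later $\beta$'s so small that the remaining terms do as well. Then $|a_x(s_k)-s_k|\le2/k$ for all $x$.

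Define $\tilde W(a_x(s))=\int_0^s\sqrt{a_x'(u)}\,dW(u)$, which is a Brownian motion given $x$. The processes $X_1(t)=W(t+1)-W(t)$ and $X_2(t)=\tilde W(t+1)-\tilde W(t)$ are both K and have standard normal marginals. Their covariance at time $t$ is the mean of the integral of $\sqrt{a_x'}$ over $[t,t+1]\cap a_x^{-1}[t,t+1]$. At $t=s_k$ it is at least $\sqrt2/3-o(1)$.
\end{remark}

\section{The three models revisited}\label{sec:models}

\subsection{Parallel queues driven by one data stream}
In the setting of Subsection~\ref{sec:queues}, let
\[
W^i=\sup_{n\ge0}\sum_{k=1}^n(\sigma^i_{-k}-T^i_{-k})\,,\qquad X^i(\omega,s)=(W^i+\sigma^i_0-s)^+\,.
\]
By Loynes' construction \cite{bb03}, $W^i$ is finite and the workload of queue $i$ equals $X_i(t)$ after a finite random time. Each $X_i$ is K by Lemma~\ref{lem:iid}.

Suppose that no two arrival streams are locked. Then the long run fraction of time that the vector of workloads spends in a rectangle is a.s. the product of the stationary probabilities (Corollary~\ref{cor:K}(b)). The distribution of this vector has a product form limit along a set of times of density one (Theorem~\ref{thm:mild}(b)). The limit holds along all times if the arrival rates are distinct (Corollary~\ref{cor:K}(a)) or if the flows $\phi^i$ are mixing (Theorem~\ref{thm:iff}). The argument applies equally to any system that couples in finite time with a right continuous stationary functional of its input.

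\subsection{Status updating in a random environment}
We show that the flows in Subsection~\ref{sec:status} are K, whatever the environment. Write $e$ for the whole environment sequence and $\gamma=T^i_0-s$ for the residual time. The $\sigma$-fields
\[
\mathcal T_t=(\phi^i_t)^{-1}\sigma(e,\gamma,\zeta_1,\zeta_2,\ldots)
\]
decrease in $t$ and together generate the $\sigma$-field of $\Omega_i$. Let $B\in\bigcap_t\mathcal T_t$. For every $n$, $1_B$ is a.s. a function of
\[
e,\quad\gamma+\zeta_1+\cdots+\zeta_n,\quad\zeta_{n+1},\ \zeta_{n+2},\ldots
\]
By the Hewitt--Savage law, $1_B$ is a function of $(e,\gamma)$. Since $\zeta_1$ has a density, the total variation distance between the law of $\zeta_1+\cdots+\zeta_n$ and any fixed translate of it tends to zero \cite{t00}. So $1_B$ is a function of $e$ alone. The same is true of $1_B\circ\phi^i_u$.

For small $u>0$ the event $\{\gamma>u\}$ has positive conditional probability given $e$, and on this event $\phi^i_u$ leaves $e$ unchanged. Hence $1_B\circ\phi^i_u=1_B$ a.s., and $B$ is trivial by ergodicity. By (E4), $\phi^i$ is K.

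Now apply Corollary~\ref{cor:same} with $X^i=1_{\{s\ge Y^i_0\}}$. If $F^i_0-F^j_0$ is not a coboundary for any $i\ne j$, then
\[
\lim_{t\to\infty}P(\text{the system is up to date at time }t)=\prod_{i=1}^m\frac{E(T^i_0-Y^i_0)^+}{ET^i_0}\,.
\]
By Corollary~\ref{cor:K}(b) this is also a.s. the long run fraction of time during which the system is up to date. The rates of the sources may be equal, and the transmission times may be dependent.

\subsection{A flow and its time change}
Call the time change of Subsection~\ref{sec:flows} nontrivial if $\{C_n-n|\,n\ge1\}$ is not tight. Let $\psi$ be mildly mixing, so that $\theta=\psi_1$ is ergodic, and take $T^1=1$ and $T^2=C_1$. The maps $(z,s)\mapsto\psi_sz$ and $(z,s)\mapsto\tilde\psi_sz$ exhibit $\psi$ and $\tilde\psi$ as factors of $\phi^1$ and $\phi^2$. For every nontrivial time change and all bounded $f,g$, Theorem~\ref{thm:mild}(a) gives
\[
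\frac1\tau\int_0^\tau f(\psi_tz)g(\tilde\psi_tz)dt\ \to\ \int fd\nu\int g\,d\tilde\nu\quad\text{in }L^2(\nu)\,.
\]
Nothing is assumed about the mixing of $\tilde\psi$ or the regularity of $\rho$.

If $\psi$ is K, this convergence holds a.s. by Corollary~\ref{cor:K}(b), and moreover
\[
\int f(\psi_tz)g(\tilde\psi_tz)\,\nu(dz)\to0\quad\text{whenever }\int fd\nu=0\,.
\]
Indeed, $|C_t-t|\to\infty$ in probability, by Lemma~\ref{lem:diss} if $\int\rho\,d\nu=1$ and by the ergodic theorem otherwise. On $O(t\one,h)$ we have $|C_t-t|\le h+C_{t+h+1}-C_{t-h-1}$, and the right side is stationary. So the times $t\one$ are separating, and Theorem~\ref{thm:pinsker}(a) applies with $\hat f_1=0$. The smoothing can be removed because $\nu\ll\tilde\nu$, so that $\sup_t\int|g\circ\tilde\psi_{t+u}-g\circ\tilde\psi_t|d\nu\to0$ as $u\to0$, and likewise for $f$ and $\psi$.

\begin{remark}
Our proofs of almost sure convergence and of convergence along all times use entropy. We do not know whether mixing can replace the K property in Corollary~\ref{cor:K} or in Theorem~\ref{thm:iff}. For mixing processes of zero entropy, what has been proved here is Theorem~\ref{thm:mild}.
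\end{remark}

\end{document}
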